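\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dist}{\mathrm{dist}}

\title{Tight Lower Bounds for Robustly Learning\\ One-Hidden-Layer Networks with General Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian regression on $\R^d$ when the regression function is within $L_2$-distance $\eta$ of a linear combination of $k$ neurons with activation $\sigma$. For every square-integrable $\sigma$, every fixed $k$ and every $m$, we prove a lower bound on the error of Statistical Query algorithms of complexity $d^{\Theta(m)}$. The bound is an explicit function of the Hermite coefficients $c_n$ of $\sigma$. If $\sigma$ is even or odd up to a polynomial, as most standard activations are, we match it up to a constant factor. For such $\sigma$, error $O(\eta)$ is efficiently achievable in this model if and only if
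$\sum_{n>N}c_n^2n^{k-1}=O\big(N^{-1}\sum_{n\le N}c_n^2n^k\big)$.
Smoothness alone does not decide the optimal error. For an activation of smoothness $s<k-1$, it is $\eta^{s/(k-1)}$ when the spectrum decays regularly, and can be $\eta^{s/k+o(1)}$ when the spectrum has gaps. To show that our hard instances are the worst possible, we prove a sharp form of the Schur-polynomial inequality of Diakonikolas and Kane, using Kergin interpolation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Which neural networks can be learned efficiently from Gaussian examples? For one hidden layer, and labels generated by the network itself, a good deal is now known; see, e.g., \cite{DKKZ20,CDGKM23,CN24,DK24,DDWZ26,Zhe26,LY27}. Much less is known when the network only approximates the truth, and most of what is known concerns a single neuron.

Our starting point is the algorithm of Diakonikolas and Kane~\cite{DK24}, which learns a combination of $k$ ReLUs to error $\epsilon$ in time $(dk/\epsilon)^{O(k)}$. It finds a subspace from the moment tensors of order $O(k)$, and an identity for Schur polynomials shows that these tensors control all higher moments. Its authors observe that it tolerates zero-mean noise. They also expect the method to work for other activations, under mild conditions on the Hermite spectrum that they leave unspecified. Extrapolating from low moments to high ones amplifies errors. Sampling error can be made as small as we like, but error in the model cannot.

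In this paper we determine how much of this amplification is unavoidable, and how it depends on the spectrum. Let $\sigma=\sum_{n\ge0}c_nh_n$ be an activation, expanded in normalized Hermite polynomials, with $\sum_nc_n^2\le1$. Let $\cC_{\sigma,k}$ be the class of functions $F(x)=\sum_{i=1}^kw_i\sigma(v_i\cdot x)$ with unit vectors $v_i\in\R^d$ and $\sum_i|w_i|\le1$. We treat $k$ as a constant.

\begin{definition}[Misspecified Regression]
Let $0<\eta\le1/2$ and $R\ge1$. An \emph{$(\eta,R)$-instance} is a distribution of $(X,y)$ such that $X\sim N(0,I_d)$, $\|y\|_t\le R\sqrt t$ for all $t\ge2$, and the function $f^*(x)=\E[y\mid X=x]$ satisfies $\|f^*-F\|_2\le\eta$ for some $F\in\cC_{\sigma,k}$. The \emph{error} of a hypothesis $h$ is $\|h-f^*\|_2$.
\end{definition}

\paragraph{Our Results.}
For an integer $m\ge1$ and $0<\rho\le1$, let
\[
p_m(t,\rho)=\Pr[1\le\Bin(t,\rho)\le m],\qquad S_m(\rho)=\sum_{t\ge1}c_t^2\,t^{k-1}\,p_m(t,\rho).
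\]
Define $\cE_m(\eta)>0$ by
\begin{equation}\label{eq:E}
\cE_m(\eta)^2=\eta^2+\sup_{0<\rho\le1}\ \sum_{n>m/\rho}c_n^2\,\min\Big\{1,\frac{\eta^2n^{k-1}}{S_m(\rho)}\Big\},
\end{equation}
where the minimum is $1$ if $S_m(\rho)=0$. Informally, the term indexed by $\rho$ is the error of a learner that knows the directions $v_i$ to within an angle $\sqrt\rho$ and can get no further. Our main result is that no Statistical Query (SQ) algorithm beats $\cE_m$.

\begin{theorem}[Main Lower Bound]\label{thm:lb}
For every $k$ there is $c>0$ with the following property. For all $\sigma$, $m$ and $\eta$ there is $R$ such that, for all large $d$, any SQ algorithm that has error at most $c\,\cE_m(\eta)$ with probability $2/3$ on every $(\eta,R)$-instance with labels $\pm R$ makes $2^{\Omega(\sqrt d)}$ queries or a query of tolerance less than $d^{-m/8}$.
\end{theorem}

Call $\sigma$ \emph{symmetric} if it is a polynomial plus a function that is either even or odd. The ReLU and its integer powers, the sign, sigmoid, $\tanh$, softplus and GELU are all symmetric.

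\begin{theorem}[Matching Algorithm]\label{thm:ub}
For every $k$ and every symmetric $\sigma$ there are $C$ and $m_0$ with the following property. Let $m\ge m_0$, and let $D\ge2$ satisfy $\sum_{n>D}c_n^2\le\eta^2$. There is an algorithm with sample and computational complexity $d^{O(m)}(RD/\eta)^{O_k(m)}$ that has error at most $C\,\cE_m(\eta)$ with probability $9/10$ on every $(\eta,R)$-instance. It uses the data only to estimate correlations of $y$ with polynomials in $X$.
\end{theorem}

Thus \eqref{eq:E} gives the whole trade-off between error and the exponent of $d$, up to a constant factor in each. In particular, it identifies the spectral condition under which errors need not be amplified.

\begin{corollary}[Dichotomy]\label{cor:dich}
Consider the condition
\begin{equation}\label{eq:star}
\sum_{n>N}c_n^2\,n^{k-1}=O\Big(\frac1N\sum_{n\le N}c_n^2\,n^k\Big)\qquad\text{as }N\to\infty.
\end{equation}
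If \eqref{eq:star} holds and $\sigma$ is symmetric, then error $O(\eta)$ is achievable in time $\poly(d,R,1/\eta)$. If \eqref{eq:star} fails, then no SQ algorithm with $\poly(d,1/\eta)$ queries of tolerance $1/\poly(d,1/\eta)$ achieves error $O(\eta)$, even for labels $\pm1$.
\end{corollary}

Condition \eqref{eq:star} holds if $\sigma$ has $k$ derivatives in Gaussian $L_2$, so the sigmoid, $\tanh$, softplus and GELU satisfy it at every width. It fails if $\sigma$ does not have $k-1$ such derivatives. In between, the answer depends on the gaps in the spectrum. So does the optimal exponent of $\eta$.

\begin{corollary}[Rates]\label{cor:rates}
Let $s>0$ and let $m$ be large enough. Constants may depend on $k$ and $\sigma$.
\begin{enumerate}
\item[(a)] If $\sum_{N<n\le2N}c_n^2=\Theta(N^{-s})$ for all large $N$, then $\cE_m(\eta)$ is within a constant factor of
\[
\begin{cases}
\eta & \text{if } s>k-1,\\
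\eta\sqrt{1+\log(1/\eta)/\log m} & \text{if } s=k-1,\\
\eta+\eta^{\alpha}\,m^{-(1-\alpha)s/2},\quad\text{where }\alpha=s/(k-1), & \text{if } s<k-1.
\end{cases}
\]
\item[(b)] If $s<k$ and we assume only that $\sum_{n>N}c_n^2=O(N^{-s})$, then $\cE_m(\eta)=O(\eta^{s/k})$. Some even activation of this kind has $\cE_m(\eta)\ge\eta^{s/k+o(1)}$ for every fixed $m$, along a sequence $\eta\to0$.
\end{enumerate}
\end{corollary}

We make three remarks. First, part (a) covers the sign function ($s=1/2$) and the $q$-th power of the ReLU ($s=q+1/2$). For three ReLUs, error $O(\eta)$ requires $m=\Omega(\eta^{-4/3})$. This is the degree of the hypothesis in \cite{DK24}, so for this guarantee no dimension reduction improves the exponent of plain polynomial regression by more than a constant factor.

Second, the bound $R$ in Theorem~\ref{thm:lb} is independent of $d$ but may depend on $\eta$, and the noise $y-f^*(X)$ has a variance that depends on $X$. The noise serves only to defeat non-correlational queries. Against correlational (CSQ) algorithms the same proof works with $y=f^*(X)$. Hence, for symmetric $\sigma$, the quantity $\cE_m(\eta)$ is also the optimal CSQ error in the agnostic model, where one assumes $\|y-F(X)\|_2\le\eta$. We make no claim about non-correlational algorithms in that model.

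Finally, symmetry can be dropped if each direction may be used with both signs. The optimal error is then determined for \emph{every} activation; see Remark~\ref{rem:parity}.

\paragraph{Comparison to Prior Work.}
For $\eta=0$ and the ReLU, the algorithms of \cite{CDGKM23,CN24,DK24} run in polynomial time for fixed $k$, and \cite{DKKZ20} proved a CSQ lower bound of $d^{\Omega(k)}$; see also \cite{GGJKK20}. That bound is polynomial for fixed $k$. Recent algorithms remove the exponential dependence on $k$ when all weights, or all but a few, are positive \cite{DDWZ26,Zhe26,LY27}. Our hard instances use alternating signs.

The agnostic lower bounds of \cite{DKPZ21} concern error $\mathrm{OPT}+\epsilon$ and leave constant-factor approximation open. For one neuron, constant factors are achievable for the ReLU \cite{DGKKS20}, for activations with a square-integrable derivative \cite{WZDD24}, and for monotone activations \cite{ZWDD25}, under moment assumptions. A key step in \cite{ZWDD25} bounds the Hermite tail of $\sigma$ by its smoothed derivative, an inequality close to the case $k=1$ of \eqref{eq:star}. Corollary~\ref{cor:dich} finds the right condition for every $k$ and shows that it is necessary in our model. Guo and Vijayaraghavan \cite{GV25} rule out a constant factor for CSQ algorithms when one ReLU has an arbitrary bias. Our networks have no biases.

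Closest in generality are \cite{DIKZ25,DIKR25}, on robust learning of multi-index models. They show that the SQ complexity is governed by whether, relative to every inadequate subspace, some low-degree conditional moment is nontrivial. This is related to the leap complexity of \cite{ABM23}. We adopt their idea of taking moments relative to a subspace. The algorithm of \cite{DIKR25} for adversarial noise takes time $d^{O(m)}2^{\poly(k/\epsilon)}$, and their condition must be verified separately for each class. Our main contribution is to solve the corresponding extremal problem, over all networks and all subspaces, for general activations.

\paragraph{Our Techniques.}
The hard network is a $(k-1)$-st finite difference of one neuron along a short arc. Such differences are the classical hard case in super-resolution \cite{Don92}, and the three-ReLU example in the introduction of \cite{DK24} is essentially the case $k=3$. The difference multiplies the weight $c_n^2$ by about $\min\{1,\lambda n^{k-1}\}$, for a parameter $\lambda$ of our choice. We then reveal a $1-\rho$ fraction of the variance of its input and hide the rest in a random plane. A term of degree $n$ now has degree $\Bin(n,\rho)$ in the hidden variables. The budget $\eta$ is spent on erasing the terms of hidden degree between $1$ and $m$. What remains is hard to find, by the method of \cite{DKS17,DKKZ20,DKPZ21}. Randomized two-valued labels extend the bound from CSQ to SQ, as in \cite{GGJKK20}.

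Most of the work lies in showing that no network is worse. Let $M_n=\sum_iw_iv_i^{\otimes n}$. The Schur-polynomial inequality of \cite{DK24} bounds $\|M_n\|_2$ by $O_k(n^{k-1})$ times the largest low-order moment. For unit vectors the true rate is $n^{(k-1)/2}$. We need this rate relative to an arbitrary subspace, without doubling $k$. Since the spectrum may have gaps, we also need it starting from an arbitrary single degree $t$. Proposition~\ref{prop:key} provides all of this. As in \cite{CDGKM23}, we cluster the neurons. On each cluster we replace a test function of degree $n$ by one of degree $t$ with the same values. Kergin interpolation does this with bounds that remain valid when neurons collide.

The algorithm is a local search over $k$-dimensional subspaces. It enlarges the current subspace using an influence matrix, as in \cite{DKKTZ21,DIKR25}, and then shrinks it back to dimension $k$. The shrinking step avoids an exponential dependence on $1/\eta$.

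\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation.}
We write $P_W$ for the orthogonal projection onto a subspace $W$. Norms of functions are taken under the standard Gaussian, and $\|T\|_2$ is the Euclidean norm of a tensor $T$. The dot product is extended bilinearly to complex vectors. We will use three bounds on $p=p_m(t,\rho)$:
\begin{equation}\label{eq:p}
p\le\min\{1,\rho t\};\qquad p\le e^{-\rho t/8}\ \text{ if }\rho t\ge2m;\qquad p\ge\tfrac14\min\{1,\rho t\}\ \text{ if }\max\{1,\rho t\}\le\tfrac m4 .
\end{equation}
The first is a union bound and the second is a Chernoff bound. The third follows from $p\ge1-e^{-\rho t}-\rho t/m$.

A \emph{statistical query} \cite{Kea98} of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$, and its answer is any number within $\tau$ of $\E[\phi(X,y)]$. It is \emph{correlational} if $\phi$ is $y$ times a function of $x$.

\paragraph{Hermite Analysis and Concentration.}
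We identify a symmetric tensor $T$ of order $n$ with the \emph{form} (homogeneous polynomial) $T(v)=\langle T,v^{\otimes n}\rangle$. In any orthonormal coordinates, the monomials $v^\alpha$ of degree $n$ are orthogonal and $\|v^\alpha\|_2^2=\alpha!/n!$. The products $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$ are an orthonormal basis of Gaussian $L_2$. The isometry $v^\alpha\mapsto\sqrt{\alpha!/n!}\,h_\alpha$ takes $u^{\otimes n}$ to $h_n(u\cdot x)$ for every unit vector $u$.

Given a subspace $W$, choose coordinates adapted to $W\oplus W^\perp$. The \emph{outer degree} of $v^\alpha$ or $h_\alpha$ is its total degree in the coordinates of $W^\perp$. Let $\E_W$ be the projection onto outer degree $0$, which is the conditional expectation given $P_WX$. Let $\Pi_W^\ell$ be the projection onto outer degrees $1,\dots,\ell$. For $M_n=\sum_iw_iv_i^{\otimes n}$, let $A_n$ be the norm of its part of outer degree at least $1$, and $B_n$ the norm of its part of outer degree in $[1,\ell]$. The network $F\in\cC_{\sigma,k}$ with these parameters satisfies $B_n\le A_n\le1$ and
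\begin{equation}\label{eq:parseval}
\|F-\E_WF\|_2^2=\sum_{n\ge1}c_n^2A_n^2,\qquad\|\Pi^\ell_WF\|_2^2=\sum_{n\ge1}c_n^2B_n^2 .
\end{equation}
Since $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$, for every polynomial $g$ and orthonormal basis $(u_j)$ of $W^\perp$ we have
\begin{equation}\label{eq:poincare}
\|g-\E_Wg\|_2^2\le\sum_j\|\partial_{u_j}g\|_2^2,\qquad\sum_j\|\partial_{u_j}\Pi_W^\ell g\|_2^2\le\ell\,\|\Pi_W^\ell g\|_2^2 .
\end{equation}
We also use hypercontractivity: $\|g\|_q\le(q-1)^{D/2}\|g\|_2$ for $q\ge2$ and $\deg g\le D$.

\section{Technical Results}\label{sec:tech}

In this section, $C$ and all implied constants depend only on $k$.

\subsection{Moments of Finite Differences and Bounds on Forms}

\begin{lemma}\label{lem:fd}
For every $\lambda\in(0,1]$ there are $k$ unit vectors $v_j\in\R^2$ and weights with $\sum_j|w_j|\le1$ such that $\|M_n\|_2^2=\Theta(\min\{1,\lambda n^{k-1}\})$ for all $n\ge1$.
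\end{lemma}
\begin{proof}
If $k=1$, use the weight $\sqrt\lambda$. Otherwise let $\delta=\lambda^{1/(2k-2)}$, and for $0\le j<k$ let
\[
v_j=(\cos j\delta,\sin j\delta),\qquad w_j=(-1)^j\binom{k-1}j2^{1-k}.
\]
Let $Y$ be a sum of $n$ independent uniform signs, so that $\cos^n\theta=\E[e^{\mathrm iY\theta}]$. Then
\[
\|M_n\|_2^2=\sum_{j,j'}w_jw_{j'}\cos^n((j-j')\delta)=\E\Big|\sum_jw_je^{\mathrm ijY\delta}\Big|^2=\E\big[\sin^{2k-2}(Y\delta/2)\big].
\]
This is at most $1$, and at most $\delta^{2k-2}\E[Y^{2k-2}]=O(\lambda n^{k-1})$. By Jensen's inequality it is at least $((1-\cos^n\delta)/2)^{k-1}$. Finally, $1-\cos^n\delta\ge1-e^{-n\delta^2/2}\ge\min\{1,n\delta^2\}/3$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $f$ be a form of degree $n$ whose degree in the directions orthogonal to a unit vector $u$ is at most $j$. Then for every vector $\theta$,
\[
\|(\theta\cdot v)f\|_2\le\Big(|\theta\cdot u|+\|\theta\|_2\sqrt{\tfrac{j+1}{n+1}}\Big)\|f\|_2 .
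\]
\end{lemma}
\begin{proof}
Choose coordinates with $u=e_1$ and $\theta\in\mathrm{span}(e_1,e_2)$. Multiplication by the $i$-th coordinate keeps distinct monomials orthogonal and multiplies $\|v^\alpha\|_2^2$ by $(\alpha_i+1)/(n+1)$. This factor is at most $1$ for $i=1$ and at most $(j+1)/(n+1)$ for $i=2$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $T$ be a form of degree $n$ on a space of dimension at most $2k$, with $\|T\|_2=1$. Then $G(z)=T(z)/\|z\|_2^n$ satisfies $\|\nabla^jG(z)\|_2\le Cn^{j/2}$ for $j\le k$ and $\|z\|_2\ge1/2$.
\end{lemma}
\begin{proof}
Let $\zeta=x+\mathrm ix'$ be a complex vector within $1/(10\sqrt n)$ of $z$. Then $\|x'\|_2^2\le\|x\|_2^2/(16n)$, so $\mathrm{Re}(\zeta\cdot\zeta)=\|x\|_2^2-\|x'\|_2^2>0$. Hence $T(\zeta)/(\zeta\cdot\zeta)^{n/2}$ is a holomorphic extension of $G$, with modulus at most
\[
\Big(\frac{\|x\|_2^2+\|x'\|_2^2}{\|x\|_2^2-\|x'\|_2^2}\Big)^{n/2}\le2 .
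\]
The lemma follows from Cauchy's estimates.
\end{proof}

\subsection{Kergin Interpolation and Key Technical Result}

We use the following multivariate version of Newton's interpolation formula.

\begin{fact}[Kergin Interpolation \cite{Ker80,Mic80}]\label{fact:kergin}
Let $\phi$ be smooth on a ball containing the points $\xi_0,\dots,\xi_{q-1}$, which need not be distinct. The polynomial
\[
P(\xi)=\sum_{j=0}^{q-1}\int_{\Delta_j}\Big\langle\nabla^j\phi\Big(\sum_{i=0}^j\tau_i\xi_i\Big),\ (\xi-\xi_0)\otimes\cdots\otimes(\xi-\xi_{j-1})\Big\rangle\,d\tau
\]
satisfies $P(\xi_i)=\phi(\xi_i)$ for all $i$. Here $\Delta_j$ is the simplex of probability vectors $(\tau_0,\dots,\tau_j)$, with volume $1/j!$.
\end{fact}

Thus $P$ has degree less than $q$. If the ball lies in the unit ball, the coefficients of $P$ are bounded in terms of $q$, the dimension, and the derivatives of $\phi$ of order less than $q$. The bound does not depend on the separation of the points.

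The next proposition is our replacement for the Schur-polynomial inequality.

\begin{proposition}\label{prop:key}
Let $v_1,\dots,v_k$ be unit vectors, let $w_1,\dots,w_k\in\R$, let $W$ be a subspace, and let $m\ge16k$. Define $A_n$ and $B_n$ with $\ell=10m$, and let $\rho_i=\min\{1,200\|P_{W^\perp}v_i\|_2^2\}$. Then for every $n\ge1$,
\[
A_n^2\le CB_n^2+C\sum_{i:\ \rho_in>m}\ \inf_t\ \Big(\frac nt\Big)^{k-1}\frac{B_t^2}{p_m(t,\rho_i)},
\]
where the infimum is over all $t\ge2k$ with $t\equiv n\pmod2$ and $p_m(t,\rho_i)>0$.
\end{proposition}

For $W=\{0\}$ this gives $\|M_n\|_2\le C(n/t)^{(k-1)/2}\|M_t\|_2$ whenever $2k\le t\le m$, $n>10m$ and $t\equiv n \pmod 2$. By Lemma~\ref{lem:fd}, that bound is tight.

\begin{proof}
If $n\le10m$ then $A_n=B_n$, so assume $n>10m$ and $A_n>0$. We may restrict to the span of the vectors $P_Wv_i$ and $P_{W^\perp}v_i$, so the dimension is at most $2k$. Let $T=(M_n-P_W^{\otimes n}M_n)/A_n$ and $G(z)=T(z)/\|z\|_2^n$. Then $\|T\|_2=1$, the function $G$ vanishes on $W\setminus\{0\}$, and
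\begin{equation}\label{eq:dual}
A_n=\langle T,M_n\rangle=\sum_{i=1}^kw_iG(v_i).
\end{equation}

\emph{Step 1: Clusters.}
Let $\dist(v,v')=\min\|v\pm v'\|_2$ and
\[
\delta_i=\max\big\{\|P_{W^\perp}v_i\|_2/\sqrt m,\ 1/\sqrt n\big\}\le1/4 .
\]
Note that $|\delta_i-\delta_j|\le\dist(v_i,v_j)$. There are fewer than $k^2$ ratios $\dist(v_i,v_j)/\delta_i$ with $i\ne j$. So for some $\kappa\in\{100^{-1},\dots,100^{-k^2}\}$, none of them lies in $(\kappa/100,\kappa]$. Write $i\sim j$ if $\dist(v_i,v_j)\le\kappa\delta_i$. In that case $\dist(v_i,v_j)\le\kappa\delta_i/100$ and $|\delta_j-\delta_i|\le\delta_i/100$. It follows that $\sim$ is symmetric and transitive.

Fix an equivalence class $I$ and an index $i_0\in I$. We bound the contribution of $I$ to \eqref{eq:dual}. Write
\[
u=v_{i_0},\quad a=P_{W^\perp}u,\quad b=P_Wu,\quad r=\|a\|_2,\quad\delta=\delta_{i_0},\quad N=\delta^{-2}=\min\{m/r^2,n\}.
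\]
Parametrize the hyperplane $u\cdot z=1$ by $z=u+\delta\xi$ with $\xi\perp u$, and let $K$ be the ball $\|\xi\|_2\le\kappa/50$. For $i\in I$, the point $z_i=v_i/(u\cdot v_i)$ satisfies $\|z_i-u\|_2\le2\dist(u,v_i)$. Hence $z_i=u+\delta\xi_i$ with $\xi_i\in K$.

Let $t\ge2k$ have the parity of $n$. We will construct a form of degree $t$ that equals $G$ at the neurons in $I$ and vanishes at the others. We do so in two cases, each with an associated loss $\Gamma$:
\begin{enumerate}
\item[(I)] $t\le N$. Here $\Gamma=1$.
\item[(II)] $t>N$, $N=m/r^2$ and $r^2<1/200$. Here $\Gamma=e^{5tr^2}$.
\end{enumerate}
For a vector $\theta$, put $|\theta|_t=|\theta\cdot u|+\|\theta\|_2/\sqrt t$.

\emph{Step 2: Localizing at $u$.}
The form $(u\cdot v)^{t-k}$ is concentrated near $u$, but its outer degree may be too large. We therefore truncate it.

\begin{claim}\label{clm:window}
There is a form $\psi$ of degree $t-k$ and outer degree at most $9m$ such that
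\begin{enumerate}
\item[(i)] the function $\xi\mapsto\|z\|_2^t/\psi(z)$ and its derivatives of order less than $k$ are $O(\Gamma)$ on $K$;
\item[(ii)] $\|\psi\prod_{l=1}^k(\theta_l\cdot v)\|_2\le C\,\Gamma\prod_{l=1}^k|\theta_l|_t$ for all vectors $\theta_1,\dots,\theta_k$.
\end{enumerate}
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:window}]
Expand $(u\cdot v)^{t-k}=\sum_j\psi_j$, where $\psi_j=\binom{t-k}j(a\cdot v)^j(b\cdot v)^{t-k-j}$ has outer degree $j$. We have
\[
\|\psi_j\|_2^2=\Pr[\Bin(t-k,r^2)=j]\le(tr^2)^j/j! .
\]
If $b\ne0$, the unit vector $b/\|b\|_2$ is within $2r$ of $u$. Applying Lemma~\ref{lem:mult} $k$ times with this vector, and using $t-k\ge t/2$, we obtain
\begin{equation}\label{eq:term}
\Big\|\psi_j\prod_l(\theta_l\cdot v)\Big\|_2\le\|\psi_j\|_2\,\Big(2r\sqrt t+\sqrt{2(j+k)}\Big)^k\prod_l|\theta_l|_t .
\end{equation}
By Cauchy's estimates, (i) follows once we show that $(1+\delta^2\xi\cdot\xi)^{t/2}/\psi(z)$ is $O(\Gamma)$ for all complex $\xi\perp u$ of norm at most $1$. For such $\xi$, the numerator has modulus at most $e^{t\delta^2/2}$. Also $|a\cdot z|\le r^2+r\delta$ and $b\cdot z=1-a\cdot z$.

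In case (I), take $\psi=\sum_{j\le9m}\psi_j$. Here $t\delta^2\le1$ and $tr^2\le m$, so $t|a\cdot z|\le2m$. Therefore
\[
|\psi(z)-1|\le e^{2m}\sum_{j>9m}\frac{(2m)^j}{j!}\le e^{2m-9m+2em}\le\frac12,
\]
which gives (i). For (ii), write $\psi=(u\cdot v)^{t-k}-\sum_{j>9m}\psi_j$. By Lemma~\ref{lem:mult} with the vector $u$, the first term contributes at most $(2k)^{k/2}\prod_l|\theta_l|_t$. The other terms are present only if $t>9m$, in which case $r<1$ and $b\neq0$. They satisfy $\|\psi_j\|_2^2\le(em/j)^j\le3^{-j}$ and $r\sqrt t\le\sqrt j$. By \eqref{eq:term}, they contribute at most $\sum_j3^{-j/2}(16j)^{k/2}\prod_l|\theta_l|_t$, and this series converges.

In case (II), take $\psi=\psi_0$. Here $\delta\le r$, so $|b\cdot z|\ge1-2r^2\ge e^{-4r^2}$, which gives (i). Part (ii) follows from \eqref{eq:term} with $j=0$, because $(2r\sqrt t+\sqrt{2k})^k\le Ce^{tr^2}$.
\end{proof}

\emph{Step 3: Interpolation.}
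Call $\theta$ \emph{tame} if $|\theta\cdot u|\le C$ and $\|\theta\|_2\le C/\delta$. A tame vector has $|\theta|_t\le C(1+\sqrt{N/t})$. For $j\notin I$, let
\[
\theta_j=\frac{u-(u\cdot v_j)v_j}{1-(u\cdot v_j)^2}.
\]
Then $\theta_j\cdot v_j=0$, $\theta_j\cdot u=1$ and $\|\theta_j\|_2\le\sqrt2/\dist(u,v_j)\le\sqrt2/(\kappa\delta)$. So $\theta_j$ is tame, and $\theta_j\cdot z\ge1/2$ on $K$. The form $Z(v)=\prod_{j\notin I}(\theta_j\cdot v)$ vanishes at the neurons outside $I$. The function $1/Z(z)$ has bounded $\xi$-derivatives of order less than $k$ on $K$.

Next we factor out of $G$ a linear form that vanishes on $W$. Let $\Lambda=(n/N)^{(k-1)/2}$. We claim that on $K$ we can write $G(z)=\sum_e(\gamma_e\cdot z)\,G_e(z)$, with at most $k$ terms, where
\begin{equation}\label{eq:gamma}
\gamma_e\in W^\perp,\qquad|\gamma_e\cdot u|\le1,\qquad\|\gamma_e\|_2=1/\max\{r,\delta\},
\end{equation}
and $G_e$ and its $\xi$-derivatives of order less than $k$ are $O(\Lambda)$.

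If $r\ge\delta$, use the single vector $\gamma=a/r^2$ and the function $G(z)/(\gamma\cdot z)$. On $K$, the denominator is at least $1/2$ and has $\xi$-gradient of norm at most $1$. By Lemma~\ref{lem:smooth}, the $\xi$-derivatives of $G$ of order $j<k$ are $O((\delta\sqrt n)^j)=O(\Lambda)$.

If $r<\delta$, then $\delta=n^{-1/2}$. Let $e$ range over an orthonormal basis of $W^\perp$, and put
\[
\gamma_e=e/\delta,\qquad G_e(z)=\delta\int_0^1(\partial_eG)(P_Wz+\tau P_{W^\perp}z)\,d\tau .
\]
The identity holds because $G(P_Wz)=0$. The points of integration have norm at least $\|P_Wz\|_2\ge1-2\delta\ge1/2$. So Lemma~\ref{lem:smooth} bounds the derivatives of order $j<k$ by $O((\delta\sqrt n)^{j+1})=O(1)$.

Now apply Fact~\ref{fact:kergin} at the points $\xi_i$, $i\in I$, to the function
\[
\phi_e(\xi)=\frac{G_e(z)\,\|z\|_2^t}{\psi(z)Z(z)} .
\]
By the product rule, its derivatives of order less than $k$ are $O(\Gamma\Lambda)$. We get an interpolating polynomial in $\xi$ of degree less than $|I|$, with coefficients $O(\Gamma\Lambda)$. On our hyperplane, each coordinate of $\xi$ equals $\theta\cdot z$ for a tame $\theta$, and $1=u\cdot z$. So this polynomial is the restriction of a form $P_e$ that is a combination of $O(1)$ products of $|I|-1$ tame linear forms, with coefficients $O(\Gamma\Lambda)$. Define
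\[
g(v)=\psi(v)\,Z(v)\sum_e(\gamma_e\cdot v)P_e(v).
\]
This form has degree $(t-k)+(k-|I|)+1+(|I|-1)=t$, and it vanishes at $v_j$ for $j\notin I$. For $i\in I$ we have $g(z_i)=\|z_i\|_2^tG(z_i)$. Since $t\equiv n\pmod2$, this means that $g(v_i)=G(v_i)$. Every monomial of $g$ has outer degree at least $1$ and at most $9m+k\le10m$. Hence
\[
\Big|\sum_{i\in I}w_iG(v_i)\Big|=|\langle g,M_t\rangle|\le\|g\|_2B_t .
\]
Each term of $g$ is $\psi$ times $k-1$ tame linear forms and one form $\gamma_e\cdot v$. So Claim~\ref{clm:window}(ii) and \eqref{eq:gamma} give
\begin{equation}\label{eq:cluster}
\Big|\sum_{i\in I}w_iG(v_i)\Big|\le C\,\Gamma^2\Big(\frac nN\Big)^{\frac{k-1}2}\Big(1+\sqrt{\frac Nt}\Big)^{k-1}\Big(1+\frac1{\max\{r,\delta\}\sqrt t}\Big)B_t .
\end{equation}

\emph{Step 4: Conclusion.}
If $N=n$, take $t=n$. Then \eqref{eq:cluster} is $O(B_n)$.

Otherwise $N=m/r^2<n$, so $r\ge\delta$, and $\rho=\rho_{i_0}$ satisfies $\rho n>m$. Take any $t$ allowed in the infimum, and let $p=p_m(t,\rho)$. We show that \eqref{eq:cluster} is $O((n/t)^{(k-1)/2}p^{-1/2}B_t)$. For $t\le N$, this holds because $p\le200\min\{1,r^2t\}$. For $t>N\ge m$, the condition $p>0$ forces $\rho<1$, so we are in case (II). Since $(t/N)^{(k-1)/2}\le Ce^{tr^2}$, the bound \eqref{eq:cluster} is $O((n/t)^{(k-1)/2}e^{11tr^2}B_t)$. Finally, $\rho t=200tr^2\ge2m$, so \eqref{eq:p} gives $p^{-1/2}\ge e^{\rho t/16}\ge e^{11tr^2}$.

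Summing over the at most $k$ classes in \eqref{eq:dual} and squaring proves Proposition~\ref{prop:key}.
\end{proof}

\section{Hard Instances and Analysis: Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

We first construct a function of $(z,z')\in\R^2\times\R^2$, and then hide the variables $z'$ in $\R^d$. Let $W$ be the plane of the variables $z$. Choose $\rho$ for which the sum in \eqref{eq:E} is at least half of the supremum, and call this sum $\Sigma$. Apply Lemma~\ref{lem:fd} with $\lambda=\min\{1,\eta^2/S_m(\rho)\}$. For a small constant $\beta=\beta(k)\in(0,1]$, let
\[
F(z,z')=\beta\sum_jw_j\,\sigma\big(v_j\cdot(\sqrt{1-\rho}\,z+\sqrt\rho\,z')\big).
\]
The directions of this network are the unit vectors $v_j\otimes(\sqrt{1-\rho},\sqrt\rho)$, so $F\in\cC_{\sigma,k}$. Up to reordering the factors, its $n$-th moment tensor is $\beta M_n\otimes(\sqrt{1-\rho},\sqrt\rho)^{\otimes n}$. The part of outer degree $j$ therefore has squared norm $\beta^2\|M_n\|_2^2\Pr[\Bin(n,\rho)=j]$. For $n>m/\rho$ we have $\Pr[\Bin(n,\rho)\ge1]\ge1/2$. By \eqref{eq:parseval} and Lemma~\ref{lem:fd}, for $\beta$ small enough,
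\[
\|\Pi_W^mF\|_2^2=O_k(\beta^2\lambda S_m(\rho))\le\eta^2/16,\qquad\|F-\E_WF\|_2^2=\Omega_k(\Sigma).
\]

Let $H$ be the closed subspace of functions of outer degree greater than $m$. Bounded functions are dense in $H$. Indeed, $H$ is the closed span of the products $\phi(z)\chi(z')$ in which $\chi$ is orthogonal to all polynomials of degree at most $m$, and a dense linear subspace meets any closed subspace of finite codimension in a dense subset of the latter.

Let $F_1=F-\E_WF-\Pi_W^mF\in H$. Choose $F_2\in H$ with $\|F_2-F_1\|_2=\eta/2$ and $\|F_2\|_2=\|F_1\|_2+\eta/2$. Then choose a bounded $g_1\in H$ within $\eta/8$ of $F_2$, and a bounded $g_0(z)$ within $\eta/8$ of $\E_WF$. By the triangle inequality,
\begin{equation}\label{eq:hard}
\|g_0+g_1-F\|_2\le\eta,\qquad\|g_1\|_2\ge\|F-\E_WF\|_2+\eta/8=\Omega_k(\cE_m(\eta)).
\end{equation}
Set $R=1+\|g_0\|_\infty+\|g_1\|_\infty$.

Let $d'=\lfloor d/2\rfloor-1$ and write $x=(z,x',x'')\in\R^2\times\R^{d'}\times\R^{d'}$, ignoring one coordinate if $d$ is odd. By Hoeffding's inequality for random sign vectors and a union bound, there is a set $\mathcal U$ of $2^{\Omega(\sqrt d)}$ unit vectors in $\R^{d'}$ with $|u\cdot u'|\le d^{-1/4}$ for all distinct $u,u'\in\mathcal U$. For $u\in\mathcal U$, let
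\[
g_u(x)=g_1\big(z,(u\cdot x',u\cdot x'')\big),\qquad f_u=g_0+g_u .
\]
Let $\mathcal D_u$ be the distribution with Gaussian $X$, labels $y\in\{\pm R\}$, and $\E[y\mid X]=f_u(X)$. By \eqref{eq:hard}, it is an $(\eta,R)$-instance. The hidden variables for $u$ and $u'$ are standard Gaussians in $\R^2$ with cross-covariance $(u\cdot u')I_2$. So the parts of $g_u$ and $g_{u'}$ of degree $j$ in these variables have correlation $(u\cdot u')^j$, and parts of different degrees are orthogonal. Since $g_1\in H$,
\begin{equation}\label{eq:corr}
|\langle g_u,g_{u'}\rangle|\le d^{-(m+1)/4}\|g_1\|_2^2\qquad(u\ne u').
\end{equation}

We finish with the standard counting argument \cite{Szo09}. Let $\tau=d^{-m/8}$ and $d\ge16$. Since $y$ takes two values, every query has the form $\phi_0(x)+(y/R)\phi_1(x)$ with $|\phi_1|\le1$. Answer it by $\E[\phi_0]+\langle\phi_1,g_0\rangle/R$. This answer is valid for $\mathcal D_u$ unless $|\langle\phi_1,g_u\rangle|>R\tau$. Suppose that it is invalid for $J$ vectors $u$, and sum the corresponding $g_u/R$ with the appropriate signs. By Cauchy--Schwarz, \eqref{eq:corr} and $\|g_1\|_2\le R$,
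\[
J^2\tau^2\le J+J^2d^{-(m+1)/4}\le J+J^2\tau^2/2 .
\]
Hence $J\le2d^{m/4}$.

Fix the random bits of an algorithm that makes $Q$ queries of tolerance at least $\tau$. For all but $2Qd^{m/4}$ vectors $u$, our answers are all valid, and the algorithm outputs the same hypothesis $h$. By \eqref{eq:corr}, $\|f_u-f_{u'}\|_2\ge\|g_1\|_2$ for $u\ne u'$. So $h$ has error less than $\|g_1\|_2/2$ for at most one $u$. Averaging over the random bits and over $u$, the algorithm achieves such an error with probability at most $(2Qd^{m/4}+1)/|\mathcal U|$. For large $d$, this is less than $2/3$ unless $Q=2^{\Omega(\sqrt d)}$. Together with \eqref{eq:hard}, this proves Theorem~\ref{thm:lb}. \qed

\section{Algorithm and Analysis: Proof of Theorem~\ref{thm:ub}}\label{sec:alg}

Let $\ell=10m$ and $\Pi_W=\Pi_W^\ell$. Let $f$ and $\bar F$ be the parts of $f^*$ and $F$ of degree at most $D$. Then
\[
\|f-\bar F\|_2\le\eta,\qquad\|F-\bar F\|_2\le\eta,\qquad\|f\|_2\le2R .
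\]
The distance between two subspaces is the operator norm of the difference of their projections.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Subspace-Local-Search}
\begin{enumerate}
\item Set $W=\{0\}$.
\item\label{st:g} From fresh samples, compute a polynomial $\hat g$ of degree at most $D$ in the range of $\Pi_W$ with $\|\hat g-\Pi_Wf\|_2\le\eta$.
\item Let $U$ be the span of the top $k(\ell+1)$ eigenvectors of the quadratic form $Q(u)=\|\partial_u\hat g\|_2^2$ on $W^\perp$, or all of $W^\perp$ if its dimension is smaller. Set $L=W+U$.
\item\label{st:f} From fresh samples, compute a polynomial $\hat f$ of degree at most $D$ in $P_Lx$ with $\|\hat f-\E_Lf\|_2\le\eta^2/(50R)$.
\item Enumerate an $\eta^2/(40DR^2)$-net of the subspaces of $L$ of dimension at most $k$. If some $W'$ in the net has $\|\E_{W'}\hat f\|_2^2\ge\|\E_W\hat f\|_2^2+\eta^2$, set $W=W'$ and go to Step~\ref{st:g}.
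\item Return $h=\E_W\hat f$.
\end{enumerate}
\end{minipage}}
\bigskip

We begin with the complexity. Let $\Phi(W)=\|\E_Wf\|_2^2$, and suppose that all estimates succeed. For every $W'\subseteq L$, the quantity $\|\E_{W'}\hat f\|_2^2$ is within $\eta^2/10$ of $\Phi(W')$. So each update increases $\Phi$ by at least $0.8\eta^2$, and there are at most $6R^2/\eta^2$ rounds.

Steps~\ref{st:g} and~\ref{st:f} estimate at most $(D+1)^k(d+1)^\ell$ and $(D+1)^{k(\ell+2)}$ coefficients $\E[yh_\alpha(X)]$, respectively. As in \cite{DK24}, H\"older's inequality and hypercontractivity give
\[
\|yh_\alpha\|_2\le\|y\|_{D+2}\|h_\alpha\|_{2+4/D}=O(R\sqrt D).
\]
By Markov's inequality, empirical means over $d^{O(m)}(RD/\eta)^{O_k(m)}$ samples make each step fail with probability at most $\eta^2/(120R^2)$. Thus all steps succeed with probability $9/10$. Since $\dim L\le k(\ell+2)$, the size of the net and the cost of computing each $\E_{W'}\hat f$ are $(RD/\eta)^{O_k(m)}$.

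We turn to correctness. The next lemma shows that the search can continue as long as $\Pi_Wf$ is large.

\begin{lemma}\label{lem:progress}
In every round, some $W'\subseteq L$ of dimension at most $k$ has $\Phi(W')\ge\Phi(W)+\|\Pi_Wf\|_2^2-26\eta^2$.
\end{lemma}
\begin{proof}
Let $V$ be the span of the $v_i$ and let $g=\Pi_W\bar F$. Then $\|\hat g-g\|_2\le2\eta$, and $g$ depends only on the projection of $x$ onto $W+V$. On $(W+V)^\perp$ we thus have $Q(u)=\|\partial_u(\hat g-g)\|_2^2$. By \eqref{eq:poincare}, the trace of $Q$ on this subspace is at most $4\ell\eta^2$, so at most $k\ell$ of its eigenvalues there exceed $4\eta^2/k$. The subspace has codimension at most $k$ in $W^\perp$. By interlacing, $Q(u)\le4\eta^2/k$ for every unit vector $u\perp L$.

Let $V_1=P_{L^\perp}V$. Since $\dim V_1\le k$, \eqref{eq:poincare} gives $\|\hat g-\E_{V_1^\perp}\hat g\|_2\le2\eta$. Since $g$ depends only on $L+V_1$, we have $\E_Lg=\E_{V_1^\perp}g$. Hence $\|g-\E_Lg\|_2\le4\eta$, and so $\|\Pi_Wf-\E_L\Pi_Wf\|_2\le5\eta$. In a Hermite basis adapted to $W\subseteq L$, the functions $\E_Wf$ and $\E_L\Pi_Wf$ consist of disjoint sets of terms of $\E_Lf$. Therefore
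\[
\Phi(L)\ge\Phi(W)+\|\Pi_Wf\|_2^2-25\eta^2 .
\]
Finally, let $W'=P_LV$. The operator $\E_L$ acts on tensors of order $n$ as $P_L^{\otimes n}$, so $\E_L\bar F$ depends only on $W'$. Thus $\E_L\bar F=\E_{W'}\bar F$, and
\[
\Phi(L)-\Phi(W')=\|(\E_L-\E_{W'})(f-\bar F)\|_2^2\le\eta^2 .\qedhere
\]
\end{proof}

Moving a subspace by a distance $\zeta$ changes the $n$-th tensor power of its projection by at most $n\zeta$, and so changes $\Phi$ by at most $4R^2D\zeta$. When the algorithm stops, every $W'\subseteq L$ of dimension at most $k$ therefore has $\Phi(W')\le\Phi(W)+1.3\eta^2$. By Lemma~\ref{lem:progress}, $\|\Pi_Wf\|_2\le6\eta$. Since $\|f-F\|_2\le2\eta$, we conclude that
\begin{equation}\label{eq:stop}
\sum_tc_t^2B_t^2=\|\Pi_WF\|_2^2\le64\eta^2,\qquad\|h-f^*\|_2\le\|F-\E_WF\|_2+4\eta .
\end{equation}

It remains to bound $\|F-\E_WF\|_2^2=\sum_nc_n^2A_n^2$. From here on, constants may depend on $k$ and $\sigma$. Recall that $A_n=B_n$ for $n\le\ell$. This settles the case of a polynomial $\sigma$, once $m_0$ exceeds its degree.

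Otherwise, by symmetry, there is $t_0\ge2k$ with $c_{t_0}\ne0$ such that every $n\ge t_0$ with $c_n\ne0$ has the parity of $t_0$. Take $m_0=\max\{t_0,16k\}$. For $t\le t_0$ we have $p_m(t,\rho)=1-(1-\rho)^t\le p_m(t_0,\rho)$. Hence
\[
S_m(\rho)\le C\sum_{t\ge t_0}c_t^2t^{k-1}p_m(t,\rho).
\]
For each $i$ with $\rho_i>0$, let $\lambda_i=\inf_tB_t^2/(t^{k-1}p_m(t,\rho_i))$, where $t$ ranges as in Proposition~\ref{prop:key} for the parity of $t_0$. By the last display and \eqref{eq:stop},
\[
\lambda_iS_m(\rho_i)\le C\sum_{t\ge t_0}c_t^2B_t^2\le64C\eta^2 .
\]
Proposition~\ref{prop:key} and the bound $A_n\le1$ now give, for every $n$ with $c_n\ne0$,
\[
A_n^2\le C'B_n^2+C'\sum_{i:\ \rho_in>m}\min\Big\{1,\frac{\eta^2n^{k-1}}{S_m(\rho_i)}\Big\}.
\]
Multiplying by $c_n^2$ and summing yields $\|F-\E_WF\|_2^2=O(\cE_m(\eta)^2)$. By \eqref{eq:stop}, this proves Theorem~\ref{thm:ub}. \qed

\begin{remark}\label{rem:parity}
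Let $\sigma$ be arbitrary, and let $\cE^{\mathrm{even}}_m$ and $\cE^{\mathrm{odd}}_m$ be \eqref{eq:E} for its even and odd parts. Consider the networks $\sum_{i=1}^k\big(w_i\sigma(v_i\cdot x)+w_i'\sigma(-v_i\cdot x)\big)$ with $\sum_i(|w_i|+|w_i'|)\le1$. Their even and odd moment tensors have weights $w_i+w_i'$ and $w_i-w_i'$. Applying the last argument to each parity shows that, for large enough $m$, the algorithm has error $O(\cE^{\mathrm{even}}_m(\eta)+\cE^{\mathrm{odd}}_m(\eta))$. This is optimal for this class, which contains the width-$k$ networks of both parts of $\sigma$, because Theorem~\ref{thm:lb} applies to each part.
\end{remark}

\section{Evaluating the Bound: Proofs of Corollaries~\ref{cor:dich} and~\ref{cor:rates}}\label{sec:cor}

For $n\ge1$ let $b_n=c_n^2n^{k-1}$, and put $T(N)=\sum_{n>N}b_n$ and $U(N)=\sum_{n\le N}(n/N)b_n$. Condition \eqref{eq:star} says that $T(N)=O(U(N))$.

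\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Suppose that \eqref{eq:star} holds. Take $m$ large and $N=m/(4\rho)$. For $t\le N$, \eqref{eq:p} gives $t/N\le\min\{1,\rho t\}\le4p_m(t,\rho)$. So $T(m/\rho)\le T(N)=O(U(N))=O(S_m(\rho))$, and $\cE_m(\eta)=O(\eta)$. To bound $D$, let $K(N)=T(N)+U(N)=\sum_nb_n\min\{1,n/N\}$. For large $N$ we have $K(N)-K(2N)\ge U(N)/2=\Omega(K(N))$. Hence $T(N)$ decays polynomially, and Theorem~\ref{thm:ub} applies with $D=\poly(1/\eta)$.

Conversely, suppose that for some $m$ and $C$ we have $\cE_m(\eta)^2\le C\eta^2$ for all $\eta$. Letting $\eta\to0$ in \eqref{eq:E}, monotone convergence gives $T(m/\rho)\le CS_m(\rho)<\infty$ for all $\rho$. Choose $J\ge2m$ with $Ce^{-J/8}\le1/2$. For $N\ge J$ and $\rho=J/N$, \eqref{eq:p} gives
\[
T(N)\le CS_m(\rho)\le CJ\,U(N)+T(N)/2,
\]
so \eqref{eq:star} holds. If \eqref{eq:star} fails, then $\cE_m(\eta)/\eta$ is therefore unbounded for every $m$. For any approximation factor and any $m$, Theorem~\ref{thm:lb} then provides $\eta$ and $R$, independent of $d$, for which that factor requires complexity $d^{\Omega(m)}$. Dividing the labels by $R$ gives $(\eta/R,1)$-instances with labels $\pm1$ and preserves the factor.
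\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) Let $\nu=k-1-s$, so that $\sum_{N<n\le2N}b_n=\Theta(N^\nu)$. If $\nu<0$, then $T(N)=O(N^\nu)=O(U(N))$, and the previous proof gives $\cE_m(\eta)=\Theta(\eta)$.

Otherwise, put $S=m^\nu$ if $\nu>0$ and $S=\log m$ if $\nu=0$. Then $S_m(1)=\sum_{t\le m}b_t=\Theta(S)$. By \eqref{eq:p}, the terms with $1/\rho\le t\le m/(4\rho)$ give $S_m(\rho)=\Omega(S)$ for every $\rho$. So the supremum in \eqref{eq:E} is attained at $\rho=1$ up to a constant factor. Defining $N_*$ by $N_*^{k-1}=S/\eta^2$, we get
\[
\cE_m(\eta)^2=\Theta\Big(\eta^2+\sum_{n>m}c_n^2\min\{1,(n/N_*)^{k-1}\}\Big).
\]
If $N_*<m$, then $m^{-s}=O(\eta^2)$, and both $\cE_m(\eta)$ and the claimed expression are $\Theta(\eta)$. If $N_*\ge m$, we sum over dyadic blocks. For $\nu>0$ the sum is $\Theta(N_*^{-s})=\Theta(\eta^{2\alpha}m^{-(1-\alpha)s})$. For $\nu=0$ it is $\Theta(\eta^2(1+\log(N_*/m))/\log m)$. Adding $\eta^2$ gives the claim in both cases.

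(b) We may assume that $\sigma$ is not constant. A single nonzero $c_t$ with $1\le t\le m$ gives $S_m(\rho)=\Omega(\rho)$. So for $n>m/\rho$ we have $n^{k-1}/S_m(\rho)=O(n^k)$. Summing over dyadic blocks,
\[
\cE_m(\eta)^2=O\Big(\eta^2+\sum_nc_n^2\min\{1,\eta^2n^k\}\Big)=O(\eta^{2s/k}).
\]
For the example, let $c_n^2$ be a small constant times $n^{-s}$ when $n=2^{j!}$ for some $j\ge1$, and zero otherwise. Take $N=2^{j!}$, $\eta=N^{-k/2}$ and $\rho=(\log N)^2/N$, and let $j\to\infty$. Every degree below $N$ in the spectrum is at most $N^{1/j}$, and eventually $\rho N\ge2m$. By \eqref{eq:p},
\[
S_m(\rho)\le\rho N^{k/j}+\sum_{t\ge N}t^{k-1}e^{-\rho t/8}=N^{-1+o(1)} .
\]
The term $n=N$ of \eqref{eq:E} is thus at least $N^{-s-o(1)}=\eta^{2s/k+o(1)}$.
\end{proof}

\section{Conclusions}

For every fixed width and every symmetric activation, we have determined up to constant factors the error that SQ algorithms of complexity $d^{\Theta(m)}$ can guarantee when the network is misspecified. The worst case is always a finite difference of one neuron whose direction is partly revealed. Moment extrapolation in the style of \cite{DK24} is optimal once it is made sharp and is carried out relative to a subspace, and its loss is bounded exactly under condition \eqref{eq:star}. Several questions remain. Our constants grow quickly with $k$, and we do not know their true order. For non-symmetric activations, our result is tight when $v$ and $-v$ count as one direction, and we do not have a formula when they count as two. Finally, it would be interesting to derive the same lower bounds from a cryptographic assumption.

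\end{document}
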